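\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\trp}{\operatorname{tr}_p}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Risk}{\operatorname{Risk}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}

\title{On the Optimal Shrinkage of a Large Dimensional Covariance Matrix toward an Arbitrary Target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much a target matrix can contribute to the estimation of a covariance matrix when the dimension $p$ and the sample size $n$ satisfy $p/n\to c\in(0,\infty)$. We construct a distribution-free estimator, a noncommutative polynomial in the sample covariance matrix and the target, whose limiting Frobenius loss is almost surely at most a constant $R(\mu,c)$. Here $\mu$ is the joint limit law of the covariance matrix and the target. The main result is a matching lower bound. For the laws generated by the usual random matrix ensembles and for all but countably many $c$, the constant $R(\mu,c)$ is the exact local minimax risk among \emph{all} estimators whose entries are polynomials of degree up to $p^{1/8}$ in the data and the target. Some restriction of this kind is necessary: for every $c$ there are well-conditioned models in which an exhaustive search beats all these estimators by an arbitrarily large factor.
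\end{abstract}

\section{Introduction}

When the number of variables $p$ is comparable to the sample size $n$, the sample covariance matrix $S_n$ is not a consistent estimator of the covariance matrix $\Sigma_n$. Consistency can be restored by structural assumptions (see, e.g., Cai et al.\ (2010)). Often, however, the only prior information is a guess $T_n$ of unknown quality, called the target.

Ledoit and Wolf (2004) found the best linear combination of $S_n$ and the identity. Bodnar, Gupta and Parolya (2014) allowed an arbitrary target and studied the almost sure behavior of the best estimator $\alpha S_n+\beta T_n$. Their simulations show that an informative target can reduce the loss substantially. Linear combinations with several targets have also been considered (Lancewicki and Aladjem (2014)). In these works optimality refers to a family with a few parameters. They leave open how much of the information in the target is actually used.

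For a scalar target the picture is more complete. Rotation invariance reduces the problem to the choice of the eigenvalues, and the optimal choice is nonlinear shrinkage (Ledoit and P\'ech\'e (2011), Ledoit and Wolf (2012), Bun et al.\ (2017)). It is a conditional expectation in free probability (F\'evrier et al.\ (2024)), and it can be approximated by polynomials in $S_n$ (Bodnar, Derumigny and Parolya (2026)). A general target destroys this reduction, because the eigenvectors have to be chosen as well. We are not aware of a sharp lower bound in that situation.

A natural large class of competitors consists of all estimators whose entries are polynomials in the input. It is the standard proxy for computationally feasible procedures (Schramm and Wein (2022)), provided that the degree may grow with the dimension. The exact optimal error at bounded degree was found by Montanari and Wein (2025) for a rank-one signal and by Semerjian (2024) for a single rotation invariant matrix in additive noise. For a rank-one signal it has recently been determined at growing degree by Li (2026) and Fu et al.\ (2026).

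In this paper we solve the growing degree problem for a covariance matrix with a target. Here the unknown has full rank, there is no given prior, and the sample covariance matrix does not commute with the target. We compute the best limiting loss $R(\mu,c)$ of noncommutative polynomials in $S_n$ and $T_n$, and we attain it with a \emph{bona fide} estimator under $4+\varepsilon$ moments. Our main result, Theorem 5.2, states that no polynomial estimator of degree up to $p^{1/8}$ does better in the local minimax sense, whatever its coefficients are. It covers the limit laws of rotated, block, banded and sparse ensembles. We also show that the unrestricted minimax risk can be smaller by an arbitrary factor. Thus, for general targets, no theorem can assert that shrinkage is optimal among all estimators.

Section 2 contains the notation and the assumptions. The \emph{oracle} estimator is studied in Section 3 and the \emph{bona fide} estimator in Section 4. The optimality results are stated in Section 5, and Section 6 gives a summary. The proofs of the theorems are collected in the appendix.

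\section{Preliminary results and assumptions}

Throughout, $p=p(n)$ and $p/n\to c\in(0,\infty)$, and $\kappa\ge2$ is a fixed constant. The following notation is used.
\begin{itemize}
\item $\|A\|$ and $\|A\|_F$ are the spectral and the Frobenius norms, $A'$ is the transpose, and $\trp=p^{-1}\tr$.
\item $\Theta_p$ is the set of pairs of real symmetric $p\times p$ matrices with eigenvalues in $[0,\kappa]$.
\item A \emph{word} $w$ is a product of the noncommuting letters $s$ and $t$. Its length is $|w|$, its reversal is $w^*$, and the empty word is $1$. A \emph{noncommutative polynomial} is a real linear combination of words. We write $w(A,B)$ for the result of substituting $s=A$ and $t=B$. A sum over $w=usv$ has one term for every occurrence of $s$ in $w$.
\item The \emph{law} of $(A,B)\in\Theta_p$ is the collection of moments $\mu_{A,B}(w)=\trp w(A,B)$. Such laws, for all $p$, are called \emph{matrix laws}. The set $\mathcal L$ of their pointwise limits is compact in the metric
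\begin{equation}\label{dist}
\dist(\mu,\nu)=\sum_{|w|\ge1}(4\kappa)^{-|w|}\,|\mu(w)-\nu(w)|\le 2 .
\end{equation}
\item The \emph{weight} of a product of moments $\mu(w_1)\cdots\mu(w_b)$, or of the corresponding traces, is $|w_1|+\dots+|w_b|$.
\end{itemize}
By the GNS construction, every $\mu\in\mathcal L$ has the form $\mu(w)=\tau(w(\sigma,\theta))$, where $\sigma,\theta$ are positive elements of a von Neumann algebra $\mathcal A$ with a faithful tracial state $\tau$. We put $\rho=\sigma^{1/2}$. The norm $\tau(a^*a)^{1/2}$ of $L^2(\mathcal A)$ and the norms of its Hilbert tensor powers are denoted by $\|\cdot\|_2$. For a matrix law one can take the matrices themselves with the normalized trace.

The assumptions are the following.
\begin{description}
\item[(A1)] The pair $(\Sigma_n,T_n)\in\Theta_p$ is nonrandom. We know $T_n$ and observe $Y_n=\Sigma_n^{1/2}X_n$. The sample covariance matrix is $S_n=Y_nY_n'/n$.
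\item[(A2)] $X_n$ is the upper left $p\times n$ corner of an infinite array of i.i.d.\ real variables with mean zero, variance one and a finite moment of order $4+\varepsilon$ for some $\varepsilon>0$.
\item[(A3)] The laws $\mu_{\Sigma_n,T_n}$ converge to some $\mu\in\mathcal L$.
\item[(A4)] The law $\mu$ is the limit in probability, as $k\to\infty$, of the laws of random pairs $(A_k,B_k)\in\Theta_{rk}$ of the following form. The number $r$ is fixed, and every $k\times k$ block of $A_k$ and $B_k$ is a fixed real noncommutative polynomial in finitely many independent $k\times k$ matrices and their transposes. Each of these matrices is Haar orthogonal, or a uniform permutation matrix, or diagonal with i.i.d.\ entries from a fixed bounded distribution.
\end{description}
Assumption (A3) always holds along subsequences. Assumption (A4) is used only for the lower bound at growing degree, and it concerns only the limit law. The matrices $\Sigma_n$ and $T_n$ need not come from an ensemble. With $U$ Haar orthogonal and $T,\Lambda$ diagonal, it covers a target with an additive error, $\Sigma=T+U\Lambda U'$, or a multiplicative one, $\Sigma=T^{1/2}U\Lambda U'T^{1/2}$, for arbitrary bounded spectra. It also covers block matrices with independently rotated blocks. Several permutation matrices give sparse models on random regular graphs, and a single one gives the limits of banded Toeplitz pairs. For the convergence of such ensembles see Collins and \'Sniady (2006) and Nica (1993).

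We will need the first fundamental theorem on matrix invariants.

\begin{theorem}\textbf{[Procesi (1976)]}\label{procesi}
Let $F(A,B)$ be a $p\times p$ matrix whose entries are polynomials of degree at most $D$ in the entries of two symmetric matrices. Suppose that $F(OAO',OBO')=OF(A,B)O'$ for all orthogonal $O$. Then
\[
F(A,B)=\sum_{|w|\le D}g_w\Big(\big(\tr u(A,B)\big)_{|u|\ge1}\Big)\,w(A,B),
\]
where $g_w$ is a polynomial whose monomials have weight at most $D-|w|$.
\end{theorem}

\section{Optimal shrinkage estimator for an arbitrary target}

In this section we consider the estimators $P(S_n,T_n)$, where $P$ is a noncommutative polynomial chosen by an oracle. Their loss is described by a weighted form of the iterated difference quotient of Voiculescu (1998). For a word $w$ and $\ell\ge1$ let
\begin{equation}\label{nabla}
\nabla^\ell w=\sum_{w=w_0sw_1\cdots sw_\ell} w_0\rho\otimes\rho w_1\rho\otimes\dots\otimes\rho w_{\ell-1}\rho\otimes\rho w_\ell\ \in L^2(\mathcal A)^{\otimes(\ell+1)} .
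\end{equation}
The sum runs over all choices of $\ell$ occurrences of $s$, and the words $w_i$ are evaluated at $(\sigma,\theta)$. We extend $\nabla^\ell$ linearly and define
\begin{equation}\label{R}
\cR_c(Q,\mu)=\|Q(\sigma,\theta)-\sigma\|_2^2+\sum_{\ell\ge1}c^\ell\|\nabla^\ell Q\|_2^2,
\qquad R(\mu,c)=\inf_Q\cR_c(Q,\mu),
\end{equation}
where the infimum is over all noncommutative polynomials. Only the moments of $\mu$ enter, since
\begin{equation}\label{gram}
\langle\nabla^\ell u,\nabla^\ell v\rangle=\sum\mu(u_0^*v_0s)\,\mu(u_\ell^*sv_\ell)\prod_{i=1}^{\ell-1}\mu(u_i^*sv_is),
\end{equation}
with the sum over the decompositions of $u$ and $v$ in \eqref{nabla}. Every term in \eqref{gram} has weight $|u|+|v|$.

Define linear maps $\mathcal D$ and $\Pi$ on noncommutative polynomials by
\begin{equation}\label{Pi}
\mathcal Dw=\sum_{w=usv}\mu(su)\,v,\qquad \Pi1=1,\quad\Pi(tw)=t\,\Pi w,\quad\Pi(sw)=s\,(1+c\mathcal D)\Pi w .
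\end{equation}
Since $\Pi w-w$ contains only shorter words, $\Pi$ is a bijection.

\begin{theorem}\label{oracle}
Assume (A1)--(A3). For every noncommutative polynomial $P$,
\[
\frac1p\|P(S_n,T_n)-\Sigma_n\|_F^2\longrightarrow\cR_c(\Pi P,\mu)\quad\text{a.s.}
\]
In particular, the infimum of these limits is $R(\mu,c)$.
\end{theorem}

The two parts of \eqref{R} play the roles of squared bias and variance. For $P=\alpha s+\beta t$ we have $\Pi P=P$, and the limit is $\|(\alpha-1)\sigma+\beta\theta\|_2^2+c\alpha^2\mu(s)^2$. This is the function minimized by Bodnar, Gupta and Parolya (2014). By the Weierstrass theorem, $R(\mu,c)$ also bounds from below the limiting loss of any fixed expression built from $S_n$ and $T_n$ by sums, products and continuous functions of symmetric matrices.

Formula \eqref{R} shows when linear shrinkage is sufficient.

\begin{corollary}\label{linear}
Let $\mu(s)>0$. The limiting loss of $\alpha S_n+\beta T_n$ equals $R(\mu,c)$ if and only if
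\begin{equation}\label{IW}
(1-\alpha)\mu(sw)=\beta\mu(tw)+\alpha c\sum_{w=usv}\mu(su)\mu(sv)\quad\text{for all words }w .
\end{equation}
Given $c,\alpha,\beta$ and the limiting spectrum of the target, at most one such law exists.
\end{corollary}

\begin{proof}
The function $\cR_c(\cdot,\mu)$ is a convex quadratic, and \eqref{IW} says that its derivative at $\alpha s+\beta t$ vanishes in the direction $w$. If $\alpha=1$, then $w=1$ gives $\beta\theta=0$ and $w=s$ gives $\mu(s)=0$. Hence $\alpha\ne1$. Every word containing $s$ is a cyclic rotation of some $sw$, so \eqref{IW} determines all moments by induction on the number of letters $s$.
\end{proof}

Thus linear shrinkage is optimal for at most a two-parameter family of laws per target spectrum. This parallels its Bayesian derivation from the inverse Wishart prior (Haff (1980)). In all other cases it can be strictly improved. For instance, in the three-block simulation design of Bodnar, Gupta and Parolya (2014) the covariance matrix is a quadratic polynomial in the informative target, and $R(\mu,c)=0$.

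\section{Bona fide estimator}

Let $d_n=\lceil\sqrt{\log n}\,\rceil$. For a vector $\alpha=(\alpha_w)_{|w|\le d_n}$ of shrinkage intensities put $\Sigma_n(\alpha)=\sum_w\alpha_w\,w(S_n,T_n)$. Its loss is
\begin{equation}\label{loss}
L_n(\alpha)=\frac1p\|\Sigma_n(\alpha)-\Sigma_n\|_F^2=\alpha'G_n\alpha-2\alpha'b+\trp\Sigma_n^2 ,
\end{equation}
where $G_n(u,v)=\trp\big[(u^*v)(S_n,T_n)\big]$ and $b(w)=\trp[\Sigma_nw(S_n,T_n)]$. The matrix $G_n$ is observable. We estimate $b$ recursively by
\begin{equation}\label{bhat}
\hat b(w)=\trp[S_nw(S_n,T_n)]-\frac pn\sum_{w=usv}\hat b(u)\,\trp[S_nv(S_n,T_n)] .
\end{equation}
The first nontrivial case, $\hat b(s)=\trp S_n^2-(p/n)(\trp S_n)^2$, is the estimator of the Frobenius norm used by Bodnar, Gupta and Parolya (2014). For the powers of $S_n$, consistent estimators of $b$ were given by Bodnar, Derumigny and Parolya (2026).

The optimal polynomial shrinkage estimator is
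\begin{equation}\label{OPSE}
\widehat\Sigma_{OPSE}=\Sigma_n(\hat\alpha),\qquad\hat\alpha=\big(G_n+(\log n)^{-1}I\big)^{-1}\hat b .
\end{equation}

\begin{theorem}\label{bonafide}
Assume (A1) and (A2). There is $\zeta>0$ such that almost surely, for all large $n$,
\[
L_n(\hat\alpha)\le\min_\alpha\Big\{L_n(\alpha)+\frac{\alpha'\alpha}{\log n}\Big\}+n^{-\zeta}.
\]
If (A3) also holds, then $\limsup_n p^{-1}\|\widehat\Sigma_{OPSE}-\Sigma_n\|_F^2\le R(\mu,c)$ almost surely.
\end{theorem}

The estimator uses no knowledge of $\mu$, $\kappa$ or the distribution of the data. It is defined for $p>n$ as well, and it requires $n^{o(1)}$ matrix multiplications. Projecting it onto the symmetric positive semidefinite matrices can only decrease its loss.

\section{Optimality among all polynomial estimators}

We now compare $R(\mu,c)$ with the risk of estimators that need not resemble shrinkage. In this section the entries of $X_n$ are standard normal. A lower bound in this case applies a fortiori to the worst case over the distributions allowed by (A2).

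Let $\mathcal P_D$, $D\ge1$, be the set of maps $f(Y,T)$ with values in $\mathbb R^{p\times p}$ whose entries are polynomials of total degree at most $D$ in the entries of $Y$ and $T$. No invariance is assumed. The coefficients are unrestricted and may depend on $n$, $p$ and $\mu$. Put
\[
\Risk_f(\Sigma,T)=\frac1p\,\E\|f(\Sigma^{1/2}X_n,T)-\Sigma\|_F^2 .
\]
Our first result shows that the asymptotic quantity \eqref{R} is a lower bound in finite samples when the pair consists of repeated blocks.

\begin{theorem}\label{finite}
Let $(A,B)\in\Theta_m$, $N>D$ and $mN\le p$. Define a pair in $\Theta_p$ by
\begin{equation}\label{replicate}
\Sigma=(I_N\otimes A)\oplus0,\qquad T=(I_N\otimes B)\oplus0 .
\end{equation}
Then every $f\in\mathcal P_D$ satisfies
\[
\max_{O\text{ orthogonal}}\Risk_f(O\Sigma O',OTO')\ \ge\ \frac{mN}{p}\,R\Big(\mu_{A,B},\ \frac{m(N-D)}{n+2D}\Big).
\]
\end{theorem}

The degree enters only through a small change in the concentration ratio. For general laws we use the local minimax risk
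\[
\mathcal V_n(\mu,\eta,D)=\inf_{f\in\mathcal P_D}\ \sup_{(\Sigma,T)\in\mathcal U_p(\mu,\eta)}\Risk_f(\Sigma,T),
\]
where $\mathcal U_p(\mu,\eta)=\{(\Sigma,T)\in\Theta_p:\dist(\mu_{\Sigma,T},\mu)\le\eta\}$. Thus the competitor is told the joint law of the covariance matrix and the target to any prescribed accuracy. The function $R(\mu,\cdot)$ is nondecreasing, so its left limit $R(\mu,c-)$ equals $R(\mu,c)$ for all but countably many $c$.

The next theorem is our main result.

\begin{theorem}\label{main}
Let $\mu\in\mathcal L$ and $p/n\to c\in(0,\infty)$.

\noindent{\rm(a)} If $D_n\to\infty$, then $\lim_{\eta\downarrow0}\limsup_n\mathcal V_n(\mu,\eta,D_n)\le R(\mu,c)$.

\noindent{\rm(b)} For every $\eta>0$ we have $\liminf_n\mathcal V_n(\mu,\eta,D_n)\ge R(\mu,c-)$ in each of the following cases:
\begin{enumerate}
\item[\rm(i)] $\mu$ is a matrix law and $D_n=o(p)$;
\item[\rm(ii)] $\mu$ is arbitrary and $D_n$ is bounded;
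\item[\rm(iii)] $\mu$ satisfies (A4) and $D_n\le p^{1/8}$.
\end{enumerate}
Consequently, under (A4), for all but countably many $c$ and for all $D_n\to\infty$ with $D_n\le p^{1/8}$,
\[
\lim_{\eta\downarrow0}\liminf_n\mathcal V_n(\mu,\eta,D_n)=\lim_{\eta\downarrow0}\limsup_n\mathcal V_n(\mu,\eta,D_n)=R(\mu,c).
\]
\end{theorem}

By Theorem \ref{bonafide}, the single estimator \eqref{OPSE} reaches this value for all laws at once.

Case (iii) does not follow from Theorem \ref{finite} by approximating $\mu$ with matrix laws. As an infimum of continuous functions, $R(\cdot,c)$ is upper semicontinuous, which is the wrong direction for a lower bound. Instead we observe that the proof of Theorem \ref{finite} bounds the risk by a polynomial in the moments of $(A,B)$, and we extrapolate this polynomial from finite matrices to the limit law. The extrapolation uses the polynomial method that Chen, Garza-Vargas, Tropp and van Handel (2024) and Chen, Garza-Vargas and van Handel (2024) developed for norms of random matrices.

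Finally, let $\mathcal V_n(\mu,\eta,\infty)$ denote the local minimax risk over all measurable estimators.

\begin{theorem}\label{gap}
For every $c>0$ and $\delta>0$ there is a law $\mu$ satisfying (A4), with the spectra of $\sigma$ and $\theta$ contained in $[1/2,2]$, such that $R(\mu,c-)>0$ and
\[
\lim_{\eta\downarrow0}\limsup_n\mathcal V_n(\mu,\eta,\infty)\le\delta\,R(\mu,c-).
\]
\end{theorem}

In this example the target splits the variables into groups, and a few blocks of $\Sigma$ determine all the others through long products. A least squares search over exponentially many candidates exploits these relations. By Theorem \ref{main}, no polynomial of degree $p^{1/8}$ comes close to its risk. The contrast between a count of matrices and a noncommutative conditional expectation is similar in spirit to the separation of the two free entropies in OpenAI (2026), which we do not use.

\section{Summary}

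We have identified the smallest Frobenius loss that can be reached by polynomial shrinkage toward an arbitrary target, and we have attained it almost surely with a distribution-free estimator. For the laws in (A4), outside a countable set of concentration ratios, this loss is the exact local minimax risk among all polynomial estimators of degree up to $p^{1/8}$. For general laws the lower bound is proved at bounded degree. The unrestricted minimax risk can be arbitrarily smaller.

Our results assume bounded spectra, so they do not include factor models with diverging eigenvalues. The exponent $1/8$ has not been optimized. The lower bounds concern polynomial estimators and are not proofs of hardness for all efficient algorithms.

\section{Appendix}

This section contains the proofs. We drop the index $n$ from the matrices. The first lemma is an almost sure form of the Schwinger--Dyson equation for sample covariance matrices.

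\begin{lemma}\label{SD}
Assume (A1) and (A2). There is $\zeta>0$ such that the following holds almost surely for all large $n$. For every product $w$ of at most $d_n$ factors from $\{S,\Sigma^{1/2},T\}$ and every product $a$ of at most $d_n$ factors from $\{\Sigma^{1/2},T\}$,
\[
\Big|\trp(aSw)-\trp(a\Sigma w)-\frac pn\sum_{w=uSv}\trp(\Sigma u)\trp(aSv)\Big|\le n^{-\zeta}.
\]
\end{lemma}

\begin{proof}
Let $y_j$ be the columns of $Y$. A subscript $j$ on a product means that $S$ is replaced by $S_j=S-y_jy_j'/n$. Telescoping gives $w=w_j+n^{-1}\sum_{w=uSv}u_jy_jy_j'v$, and therefore
\begin{equation}\label{loo}
\trp(aSw)=\frac1n\sum_j\frac{y_j'w_jay_j}{p}+\frac pn\sum_{w=uSv}\frac1n\sum_j\frac{y_j'u_jy_j}{p}\,\frac{y_j'vay_j}{p}.
\end{equation}
By Yin et al.\ (1988), $\|XX'/n\|\to(1+\sqrt c)^2$ a.s. Hence $\|S\|\le C$ eventually, and then $\|S_j\|\le C$ and $y_j'y_j\le Cn$ for all $j$. On this event every product of at most $2d_n$ factors has norm at most $n^{o(1)}$. The number of formal products of this length is also $n^{o(1)}$.

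For such a product $M$ put $e_j=y_j'M_jy_j/p-\trp(\Sigma M_j)$, and let $\beta=2+\varepsilon/2$. For a column $x$ of $X$ and a nonrandom matrix $A$, Lemma B.26 of Bai and Silverstein (2010) gives $\E|x'Ax-\tr A|^\beta\le C\|A\|^\beta p^{\beta/2}$. Since $M_j$ is independent of $y_j$, we get $\E[|e_j|^\beta\,;\|S_j\|\le C]\le n^{-\beta/2+o(1)}$. By the inequalities of Jensen and Markov,
\[
\mathbb P\Big(\frac1n\sum_j|e_j|>n^{-2\zeta},\ \|S\|\le C\Big)\le n^{-\beta/2+2\zeta\beta+o(1)} .
\]
For small $\zeta$ this is summable, even after a union bound over $M$. Moreover, $M-M_j$ has rank at most $2d_n$, so $|\trp\Sigma(M-M_j)|\le n^{-1+o(1)}$.

By the Borel--Cantelli lemma, we may therefore replace $y_j'w_jay_j/p$ by $\trp(a\Sigma w)$ and $y_j'u_jy_j/p$ by $\trp(\Sigma u)$ in \eqref{loo}, with a total error of at most $n^{-2\zeta+o(1)}$. It remains to note that $(np)^{-1}\sum_jy_j'vay_j=\trp(aSv)$.
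\end{proof}

\noindent\textbf{Proof of Theorem \ref{oracle}.}
\begin{proof}
We use the Fock space model of a free Poisson variable (cf.\ Speicher (1998)). Let $\mathcal F=\bigoplus_{\ell\ge0}L^2(\mathcal A)^{\otimes(\ell+1)}$, let $\mathcal A$ act by left multiplication on the first tensor factor, and let $\Omega=1\in L^2(\mathcal A)$. The operator $L\xi=1\otimes\xi$ satisfies
\begin{equation}\label{fock}
L^*aL=\tau(a),\qquad L^*a\Omega=0\qquad(a\in\mathcal A).
\end{equation}
Put $\mathsf B=1+\sqrt c\,L$, $\mathsf S=\rho\mathsf B\mathsf B^*\rho$, $\mathsf Z=\rho\mathsf B\rho$ and $\varphi(\cdot)=\langle\Omega,\cdot\,\Omega\rangle$.

For a product $w$ of factors $\mathsf S,\rho,\theta$ we have
\begin{equation}\label{bracket}
L^*\rho w\Omega=\sqrt c\sum_{w=u\mathsf Sv}\varphi(\rho u\rho)\,\mathsf B^*\rho v\Omega .
\end{equation}
To see this, expand all factors $\mathsf B$ and $\mathsf B^*$, and read $L^*$ as an opening and $L$ as a closing bracket. By \eqref{fock}, a term vanishes unless the leading $L^*$ is closed by the $L$ of some factor $\mathsf S$, say $w=u\mathsf Sv$. The part between these two brackets ranges over the balanced terms of $\rho u\rho$. These terms lie in $\mathcal A$, and they are the only ones that contribute to $\varphi(\rho u\rho)$. This proves \eqref{bracket}.

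For $a\in\mathcal A$ we have $\varphi(a\mathsf Sw)=\langle\Omega,a\rho\mathsf B^*\rho w\Omega\rangle$. Hence \eqref{bracket} gives
\[
\varphi(a\mathsf Sw)=\varphi(a\sigma w)+c\sum_{w=u\mathsf Sv}\varphi(\rho u\rho)\varphi(a\mathsf Sv).
\]
This is the recursion of Lemma \ref{SD}, and each product on the right has fewer factors $\mathsf S$ than the product on the left. The normalized traces of products of $\Sigma^{1/2}$ and $T$ converge by (A3) and polynomial approximation of the square root. By induction, the normalized trace of every product of $S,\Sigma^{1/2},T$ converges a.s.\ to the value of $\varphi$ at the same product of $\mathsf S,\rho,\theta$. So the loss of $P(S,T)$ converges to $\|P(\mathsf S,\theta)\Omega-\sigma\|^2$.

Expanding each factor $\mathsf Z=\sigma+\sqrt c\,\rho L\rho$ shows that, for every $Q$,
\begin{equation}\label{QZ}
Q(\mathsf Z,\theta)\Omega=Q(\sigma,\theta)\oplus\bigoplus_{\ell\ge1}c^{\ell/2}\nabla^\ell Q .
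\end{equation}
Grouping this expansion by the leftmost $L$ gives $L^*\rho\,Q(\mathsf Z,\theta)\Omega=\sqrt c\,\rho\,(\mathcal DQ)(\mathsf Z,\theta)\Omega$. Since $\mathsf S=\mathsf Z+\sqrt c\,\rho\mathsf BL^*\rho$, it follows that
\[
\mathsf S\,Q(\mathsf Z,\theta)\Omega=\mathsf Z\,(Q+c\mathcal DQ)(\mathsf Z,\theta)\Omega .
\]
By \eqref{Pi} and induction, $P(\mathsf S,\theta)\Omega=(\Pi P)(\mathsf Z,\theta)\Omega$. The theorem now follows from \eqref{QZ}.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{bonafide}.}
\begin{proof}
Let $e=\hat b-b$. Lemma \ref{SD} with $a=I$ shows that, for some $C\ge1$ and a.s.\ for all large $n$,
\[
|e(w)|\le n^{-\zeta}+\sum_{w=usv}C^{|w|-|u|}|e(u)|,\qquad|w|\le d_n .
\]
Induction gives $|e(w)|\le(2C)^{|w|}n^{-\zeta}$, and so $e'e\le n^{-2\zeta+o(1)}$. With $\lambda=1/\log n$, completing the square in \eqref{loss} yields
\[
L_n(\hat\alpha)+\lambda\hat\alpha'\hat\alpha=\min_\alpha\{L_n(\alpha)+\lambda\alpha'\alpha\}+e'(G_n+\lambda I)^{-1}e .
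\]
The last term is at most $e'e\log n$, which is eventually below $n^{-\zeta}$. For the second claim, take for $\alpha$ the coefficients of a fixed polynomial and apply Theorem \ref{oracle} along a minimizing sequence of polynomials.
\end{proof}

The lower bounds rest on an inequality in the spirit of Bhattacharyya (1946). Let $F$ be a polynomial in a standard normal $p\times n$ matrix $X$, and put $\phi(H)=\E F((I+H)^{1/2}X)$ for small symmetric $H$. For a set $\mathcal E$ of two-element subsets of $\{1,\dots,p\}$, let $\phi_{\mathcal E}$ be the mixed derivative of $\phi$ at $0$ in the directions $e_ae_b'+e_be_a'$, $\{a,b\}\in\mathcal E$. Here $e_a$ are the coordinate vectors.

\begin{lemma}\label{bhatt}
It holds that $\ \E F^2\ge\sum_{\ell\ge1}(n+2\ell)^{-\ell}\sum_{|\mathcal E|=\ell}\phi_{\mathcal E}^2$.
\end{lemma}

\begin{proof}
For $\mathbf a\in\{1,\dots,p\}^{2\ell}$ let $F_{\mathbf a}\in(\mathbb R^n)^{\otimes2\ell}$ have the entries $\E\,\partial_{a_1j_1}\cdots\partial_{a_{2\ell}j_{2\ell}}F$, where $\partial_{aj}=\partial/\partial X_{aj}$. Parseval's identity for Hermite polynomials gives
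\[
\E F^2\ge\sum_{\ell\ge1}\frac1{(2\ell)!}\sum_{\mathbf a}|F_{\mathbf a}|^2 .
\]
For a pairing $\pi$ of $\{1,\dots,2\ell\}$ let $\delta_\pi\in(\mathbb R^n)^{\otimes2\ell}$ be the indicator of the index tuples that are constant on its pairs. By Wick's formula, $\sum_\pi\delta_\pi=\E g^{\otimes2\ell}$ for a standard normal $g\in\mathbb R^n$. The Gram matrix of the $\delta_\pi$ therefore has nonnegative entries and row sums $\E|g|^{2\ell}\le(n+2\ell)^\ell$. Hence
\[
\sum_\pi\langle F_{\mathbf a},\delta_\pi\rangle^2\le(n+2\ell)^\ell|F_{\mathbf a}|^2 .
\]
After summation over $\mathbf a$, all $(2\ell)!/(2^\ell\ell!)$ pairings contribute equally, because derivatives commute. With $\pi_0=\{\{1,2\},\{3,4\},\dots\}$ we obtain
\[
\frac1{(2\ell)!}\sum_{\mathbf a}|F_{\mathbf a}|^2\ge\frac1{2^\ell\ell!\,(n+2\ell)^\ell}\sum_{\mathbf a}\langle F_{\mathbf a},\delta_{\pi_0}\rangle^2 .
\]
By the heat equation, differentiating $\phi$ in the direction $e_ae_b'+e_be_a'$ amounts to applying $\sum_j\partial_{aj}\partial_{bj}$ to $F$. Thus $\langle F_{\mathbf a},\delta_{\pi_0}\rangle=\phi_{\mathcal E}$ for each of the $2^\ell\ell!$ tuples $\mathbf a$ that list the pairs of $\mathcal E$.
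\end{proof}

\noindent\textbf{Proof of Theorem \ref{finite}.}
\begin{proof}
Replace $f$ by the Haar average $\int O'f(OY,OTO')O\,dO$. This map belongs to $\mathcal P_D$, and by convexity its risk at a pair is at most the largest risk of $f$ on the orbit of that pair. So we may assume that $f$ is equivariant.

By Wick's formula, the mean $\bar f(Z,T)=\E f(Z^{1/2}X,T)$ is an equivariant polynomial of degree at most $D$ in $(Z,T)$. Let $g_w$ be its coefficients from Theorem \ref{procesi}. For $\nu\in\mathcal L$ and $y\in\mathbb R$ define the noncommutative polynomial
\begin{equation}\label{frozen}
Q_{\nu,y}=\sum_{|w|\le D}g_w\big((y\,\nu(u))_{|u|\ge1}\big)\,w .
\end{equation}
Let $\nu=\mu_{A,B}$ and $Q=Q_{\nu,mN}$, so that $\bar f(\Sigma,T)=Q(\Sigma,T)$ at the pair \eqref{replicate}. We prove the stronger statement
\begin{equation}\label{key}
\Risk_f(\Sigma,T)\ge\frac{mN}p\,\cR_{c'}(Q_{\nu,mN},\nu)\qquad\text{for }0<c'\le\frac{m(N-D)}{n+2D}.
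\end{equation}

Index the first $mN$ coordinates by $(i,a)$, where $i\le N$ is the block and $a\le m$. By Jensen's inequality, the $N$ diagonal blocks contribute at least $N\|Q(A,B)-A\|_F^2$ to $\E\|f-\Sigma\|_F^2$.

Now consider an entry $((i,x),(i',x'))$ with $i\ne i'$. The corresponding entry of $\Sigma$ is zero. Apply Lemma \ref{bhatt} to this entry of $f(\Sigma^{1/2}X,T)$. Then $\phi(H)$ is the same entry of $\bar f(\Sigma+\Sigma^{1/2}H\Sigma^{1/2},T)$. We keep only the sets that follow a self-avoiding path of blocks,
\[
\mathcal E=\big\{\{(i_{j-1},a_j),(i_j,b_j)\}:1\le j\le\ell\big\},\qquad i=i_0,i_1,\dots,i_\ell=i'\ \text{distinct}.
\]
For a given entry, different choices of the $i_j,a_j,b_j$ give different sets. Let $H(z)$ be the symmetric matrix with the entry $z_j$ at the $j$th pair and zeros elsewhere. Then $\phi_{\mathcal E}$ is the coefficient of $z_1\cdots z_\ell$ in $\phi(H(z))$.

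Conjugation by the matrix equal to $-I$ on the blocks $i_j,\dots,i_\ell$ and to $I$ elsewhere fixes $\Sigma$ and $T$, and it changes the sign of $z_j$ only. Hence every trace of a word in $\Sigma+\Sigma^{1/2}H(z)\Sigma^{1/2}$ and $T$ is even in each $z_j$. When computing $\phi_{\mathcal E}$ we may therefore replace all the coefficients $g_w$ by their values at $z=0$, that is, replace $\bar f$ by $Q$.

A walk from $i_0$ to $i_\ell$ that uses each edge of the path exactly once must use the edges in order. So a word $w$ contributes to $\phi_{\mathcal E}$ its coefficient in $Q$ multiplied by
\[
\sum_{w=w_0s\cdots sw_\ell}(w_0A^{1/2})_{xa_1}(A^{1/2}w_1A^{1/2})_{b_1a_2}\cdots(A^{1/2}w_\ell)_{b_\ell x'},
\]
where the $w_j$ are evaluated at $(A,B)$. Thus $\phi_{\mathcal E}$ is an entry of the tensor $\nabla^\ell Q$. The sum of $\phi_{\mathcal E}^2$ over $x,x'$ and all $a_j,b_j$ equals $m^{\ell+1}\|\nabla^\ell Q\|_2^2$.

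For $\ell\le D$ there are at least $N(N-D)^\ell$ paths, and for $\ell>D$ we have $\nabla^\ell Q=0$. Summing over all entries gives
\[
\E\|f-\Sigma\|_F^2\ge mN\|Q(A,B)-A\|_2^2+mN\sum_{\ell\ge1}\Big(\frac{m(N-D)}{n+2D}\Big)^\ell\|\nabla^\ell Q\|_2^2 .
\]
This proves \eqref{key} and the theorem.
\end{proof}

For Theorem \ref{main} we need two classical facts about a real polynomial $F$ of degree at most $j$. Chebyshev's extremal inequality gives
\begin{equation}\label{cheb}
|F(1)|\le(4/x_0)^j\sup_{[0,x_0]}|F|,\qquad0<x_0\le1 .
\end{equation}
Markov's inequality states that $\sup_{\mathcal I}|F'|\le2j^2|\mathcal I|^{-1}\sup_{\mathcal I}|F|$ on an interval $\mathcal I$. If every point of $\mathcal I$ is within $\beta|\mathcal I|$ of a subset $\mathcal G\subset\mathcal I$ and $2j^2\beta<1$, it implies
\begin{equation}\label{markov}
\sup_{\mathcal I}|F|\le(1-2j^2\beta)^{-1}\sup_{\mathcal G}|F| .
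\end{equation}
We also need a version, for products of traces, of the rationality property on which the polynomial method is based.

\begin{lemma}\label{rational}
Under (A4), let $\nu_k$ be the law of the direct sum of $J$ independent copies of $(A_k,B_k)$. Let $\Phi$ be a polynomial in the moments whose monomials have weight at most $2D$. Put $q=2Dq_0$, where the integer $q_0\ge1$ bounds the degrees of the blocks in (A4). Then for $k>q$,
\[
\E\,\Phi(\nu_k)=\frac{F(1/k)}{\prod_{z=1}^q(1-z^2/k^2)^{\lfloor q/z\rfloor}},
\]
where $F$ is a polynomial of degree at most $2q(2+\log q)$ with $F(0)=\Phi(\mu)$.
\end{lemma}

\begin{proof}
The expectation is a linear combination, with coefficients independent of $k$, of terms $k^{-b}\,\E[\tr M_1\cdots\tr M_b]$ with $b\le q$. Here the $M_i$ are products of the independent $k\times k$ matrices and their transposes, with at most $q$ factors in total. Expand the traces into entries and group the index tuples by their pattern of equalities. The number of tuples with a given pattern is a polynomial in $k$. For a given pattern, the expectation factorizes over the independent matrices as follows.

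A diagonal matrix contributes a constant. A permutation matrix of which $e$ distinct entries occur contributes $0$ or $1/(k(k-1)\cdots(k-e+1))$. A Haar orthogonal matrix contributes $0$ if it occurs an odd number of times. If it occurs $2e$ times, then by the formula of Collins and Matsumoto (2009) for the Weingarten function it contributes a linear combination, with coefficients independent of $k\ge e$, of the numbers
\[
\prod_{(i,j)\in\lambda}(k+2j-i-1)^{-1},
\]
where $\lambda$ ranges over the Young diagrams with $e$ boxes. The boxes with $2j-i-1=z>0$ lie in distinct rows of length greater than $z/2$. The boxes with $2j-i-1=z<0$ lie in distinct columns of length greater than $|z|$.

In all cases, a matrix that occurs $e'$ times produces the factor $k+z$ in a denominator at most $e'/|z|$ times for $z\ne0$, and the factor $k$ at most $e'$ times. Hence
\[
k^{2q}\prod_{z=1}^q(k^2-z^2)^{\lfloor q/z\rfloor}
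\]
is a common denominator. Its degree $q'$ is at most $2q(2+\log q)$. By (A4) and bounded convergence, $\E\Phi(\nu_k)\to\Phi(\mu)$ as $k\to\infty$. So the numerator has degree at most $q'$, and dividing by $k^{q'}$ finishes the proof.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{main}.}
\begin{proof}
(a) For a fixed $P$ the estimator $P(S,T)$ belongs to $\mathcal P_{D_n}$ for large $n$. Take any subsequence of sample sizes and any pairs whose laws tend to $\mu$. By Theorem \ref{oracle} the loss tends to $\cR_c(\Pi P,\mu)$. So does the risk, because every moment of $\|S\|$ is bounded in $n$ in the normal case. Taking the infimum over $P$ proves (a).

(b) We may assume that $\eta\le1$. Fix $0<\delta<\eta/4$ and put $c'=(1-3\delta)c$ and $D=D_n$. Let $f\in\mathcal P_D$ have risk at most $M>0$ on $\mathcal U_p(\mu,\eta)$. This set is invariant under conjugation, so we may assume that $f$ is equivariant. We show that, uniformly in $f$ and $M$,
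\begin{equation}\label{goal}
R(\mu,c')\le(1+o(1))\,\frac M{1-\delta}.
\end{equation}
Letting $n\to\infty$ and then $\delta\to0$ gives (b).

With $Q_{\nu,y}$ from \eqref{frozen}, define
\[
\Psi(\nu,y)=\cR_{c'}(Q_{\nu,y},\nu)\ \ge\ R(\nu,c')\ \ge0 .
\]
By \eqref{gram}, this is a polynomial of degree at most $2D$ in $y$, and a polynomial in the moments of $\nu$ whose monomials have weight at most $2D$.

\smallskip\noindent\emph{Step 1. Repeated blocks.}
Let $\nu$ be the law of a pair in $\Theta_m$, where $mD\le\delta p$, and let $(1-\delta)p\le mN\le p$. Then $N>D$, and $m(N-D)/(n+2D)\ge c'$ for large $n$. By \eqref{key},
\begin{equation}\label{step1}
\Psi(\nu,mN)\le(1-\delta)^{-1}\Risk_f(\Sigma,T)
\end{equation}
for the pair \eqref{replicate}. The law of this pair equals $(mN/p)\nu$ on nonempty words, so it is within $\delta$ of $\nu$. In particular, the pair lies in $\mathcal U_p(\mu,\eta)$ whenever $\dist(\nu,\mu)\le\eta/2$. Taking $\nu=\mu$ proves \eqref{goal} in case (i).

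\smallskip\noindent\emph{Step 2. A bound outside the neighborhood.}
Repeating the blocks of a matrix law close to $\mu$ gives, for large $p$, a pair in $\Theta_p$ whose law is within $\eta/2$ of $\mu$. Join it to an arbitrary pair in $\Theta_p$ by a segment with parameter $x\in[0,1]$. Along the segment the moment of $w$ has derivative at most $|w|\kappa^{|w|}$ in absolute value. By \eqref{dist}, the law moves by at most $2x$, so the part $x\le\eta/4$ lies in $\mathcal U_p(\mu,\eta)$. The risk is a polynomial of degree at most $2D$ in $x$, and \eqref{cheb} gives
\begin{equation}\label{step2}
\sup_{\Theta_p}\Risk_f\le(16/\eta)^{2D}M .
\end{equation}

\smallskip\noindent\emph{Step 3. Interpolation in the number of blocks.}
Let $\nu$ be the law of a possibly random pair in $\Theta_m$, where $mD^2=o(p)$. Inequalities \eqref{step1} and \eqref{step2} bound the nonnegative polynomial $y\mapsto\E\Psi(\nu,y)$ at all multiples of $m$ in $[(1-\delta)p,p]$. By \eqref{markov} with $\beta=m/(\delta p)$,
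\begin{equation}\label{step3}
0\le\E\Psi(\nu,p)\le\frac{M}{1-\delta}\Big(1-\frac{8mD^2}{\delta p}\Big)^{-1}\Big[1+\Big(\frac{16}\eta\Big)^{2D}\mathbb P\Big(\dist(\nu,\mu)>\frac\eta2\Big)\Big].
\end{equation}
The same function $\Psi(\cdot,p)$ is now controlled for all block sizes in this range. It remains to bound $\Psi(\mu,p)$, which is at least $R(\mu,c')$.

\smallskip\noindent\emph{Step 4. Case (ii).}
We may take $D$ fixed. The functions $\Psi(\cdot,p)/M$ then belong to a fixed finite-dimensional space of continuous functions on $\mathcal L$. Matrix laws are dense, so the values at finitely many of them determine an element of this space. By \eqref{step3} these values are bounded for large $n$. Hence the functions $\Psi(\cdot,p)/M$ are equicontinuous. Applying \eqref{step3} to fixed matrix laws arbitrarily close to $\mu$ gives \eqref{goal}.

\smallskip\noindent\emph{Step 5. Case (iii).}
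We may take $D=\lfloor p^{1/8}\rfloor$. Put
\[
J=\lceil D\log p\rceil,\qquad K=\lceil D^2\log^3p\rceil,
\]
and consider the laws $\nu_k$ of Lemma \ref{rational} for $K\le k\le K^2$. Their matrix size $m=rkJ$ satisfies $mD^2=O(D^7\log^7p)=o(p)$.

The law $\nu_k$ is the average of $J$ independent copies of $\mu_{A_k,B_k}$. By convexity and (A4), $\E\dist(\nu_k,\mu)\le\eta/4$ for all $k\ge K$ when $n$ is large. Changing one copy changes $\dist(\nu_k,\mu)$ by at most $2/J$. The bounded differences inequality gives
\[
\mathbb P\big(\dist(\nu_k,\mu)>\eta/2\big)\le e^{-\eta^2J/32}=o\big((16/\eta)^{-2D}\big).
\]
By \eqref{step3}, we have $0\le\E\Psi(\nu_k,p)\le(1+o(1))M/(1-\delta)$ uniformly in $K\le k\le K^2$.

Apply Lemma \ref{rational} to $\Phi=\Psi(\cdot,p)$. For large $n$ we have $K>q$, so the denominator in that lemma lies in $(0,1]$. Hence $|F(1/k)|$ obeys the same bound. Every point of $[0,1/K]$ is within $1/K^2$ of one of these points $1/k$, and $(\deg F)^2/K=O(1/\log p)$. By \eqref{markov} with $\beta=1/K$,
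\[
R(\mu,c')\le\Psi(\mu,p)=F(0)\le(1+o(1))\,\frac M{1-\delta}.
\]
This is \eqref{goal}.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{gap}.}
\begin{proof}
\emph{Step 1. The law.}
Let $h$ be a large integer and $r=\lceil h^{5/4}\rceil$. Consider the free group with generators $u,v,w_1,\dots,w_h$, and let $\tau_0$ be the trace that equals $1$ at the identity and $0$ at the other group elements. Label the edges $a<b$ of the complete graph on $\{1,\dots,h\}$ as follows. Put $\gamma_{1b}=1$ and $\gamma_{23}=u$. Enumerate the remaining edges by $j=0,1,2,\dots$, starting with $\{2,4\}$, and give the $j$th edge the label $\gamma_{ab}=u^jvu^{-j}$. Set $\gamma_{ba}=\gamma_{ab}^{-1}$.

Let $G$ be the $r\times r$ matrix with entries $g_{ab}=w_a\gamma_{ab}w_b^{-1}$ for distinct $a,b\le h$ and with zeros elsewhere. Let $\mu$ be the law of
\[
\sigma=1+x,\quad x=\frac G{2h},\qquad\theta=\operatorname{diag}(1+a/r)_{a\le r},
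\]
with respect to $\tau(y)=r^{-1}\sum_a\tau_0(y_{aa})$. Replace the generators by independent Haar orthogonal matrices. The spectra remain in $[1/2,2]$, and by asymptotic freeness (Collins and \'Sniady (2006)) we obtain (A4). Note that $\tau(x)=0$ and $\tau(x^2)=(h-1)/(4hr)\ge1/(8r)$.

Call a walk in the complete graph \emph{trivial} if the product of the $g_{ab}$ along it is the identity. Because of the factors $w_a$, a trivial walk is closed. The edges $\{1,b\}$ form a spanning tree, and the elements $u^jvu^{-j}$ generate a free group freely. Hence no nonempty non-backtracking walk that avoids $\{2,3\}$ is trivial. Without this edge, $G$ is therefore the adjacency operator of a forest with degrees less than $h$, and such an operator has norm at most $2\sqrt h$. So $\|G\|\le3\sqrt h$, and the number of trivial walks of length $\ell+1$ is
\begin{equation}\label{walks}
r\,\tau(G^{\ell+1})\le r\,\tau(G^2)\|G\|^{\ell-1}\le h^2(3\sqrt h)^{\ell-1},\qquad\ell\ge1 .
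\end{equation}

\smallskip\noindent\emph{Step 2. Lower bound for $R$.}
We use a free analogue of the cumulant bound of Schramm and Wein (2022). The free cumulants of $\tau_0$ satisfy (Nica and Speicher (2006), Lecture 11)
\begin{equation}\label{momcum}
\tau_0(y_0y_1\cdots y_k)=\sum_{\ell\ge0}\ \sum_{0=j_0<j_1<\dots<j_\ell\le k}\cum(y_0,y_{j_1},\dots,y_{j_\ell})\prod_{i=0}^\ell\tau_0(y_{j_i+1}\cdots y_{j_{i+1}-1}),
\end{equation}
where $j_{\ell+1}=k+1$. A cumulant of order $j$ is a sum of products of moments over at most $4^j$ noncrossing partitions, with M\"obius coefficients bounded by $4^j$. For group elements it is thus at most $16^j$ in absolute value, and it vanishes unless their product is the identity. For $\mathbf a=(a_0,\dots,a_\ell)$ put $K_{\mathbf a}=\cum(x_{a_\ell a_0},x_{a_0a_1},\dots,x_{a_{\ell-1}a_\ell})$. By \eqref{walks},
\begin{equation}\label{cumsum}
\sum_{\mathbf a}K_{\mathbf a}^2\le(8/h)^{2\ell+2}h^2(3\sqrt h)^{\ell-1}\le64\,(192\,h^{-3/2})^\ell .
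\end{equation}

Let $\partial^\ell$ be defined as in \eqref{nabla}, but without the factors $\rho$. It is unchanged if a polynomial $Q$ is rewritten in the variable $s-1$ and differentiated in that variable. Write $Q(\sigma,\theta)$ as a polynomial in $x$ and $\theta$, expand $\tau(xQ(\sigma,\theta))$ into closed walks, and apply \eqref{momcum} with $y_0$ the entry of the first factor $x$. Each factor $\tau_0(\cdots)$ in \eqref{momcum} vanishes unless its piece of the walk is closed. So the edges inside the cumulant themselves form a closed walk. Summing over the pieces, with $\phi_a(y)=\tau_0(y_{aa})$, gives
\[
\tau(xQ(\sigma,\theta))=\frac1r\sum_{\ell\ge1}\sum_{\mathbf a}K_{\mathbf a}\,(\phi_{a_0}\otimes\dots\otimes\phi_{a_\ell})(\partial^\ell Q).
\]
The functionals $r^{-1/2}\phi_a$ are orthonormal on $L^2(\tau)$, and $\|\rho^{-1}\|^2\le2$. Therefore
\[
\sum_{\mathbf a}\big|(\phi_{a_0}\otimes\dots\otimes\phi_{a_\ell})(\partial^\ell Q)\big|^2\le r^{\ell+1}\|\partial^\ell Q\|_2^2\le r^{\ell+1}4^\ell\|\nabla^\ell Q\|_2^2 .
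\]
Put $V=\sum_{\ell\ge1}(c/2)^\ell\|\nabla^\ell Q\|_2^2$. By \eqref{cumsum} and the Cauchy--Schwarz inequality,
\[
|\tau(xQ(\sigma,\theta))|^2\le\frac{64\,V}r\sum_{\ell\ge1}\Big(\frac{1536\,r}{c\,h^{3/2}}\Big)^\ell\le\frac V{16r}
\]
for all $Q$ once $h$ is large. Hence $\cR_{c/2}(Q,\mu)\ge\tau(x^2)-2\sqrt{V/(16r)}+V\ge1/(16r)$, and
\begin{equation}\label{Rlow}
R(\mu,c-)\ge R(\mu,c/2)\ge\frac1{16r}.
\end{equation}

\smallskip\noindent\emph{Step 3. A small set of candidates.}
Call the $h+1$ edges $\{1,b\}$, $\{2,3\}$ and $\{2,4\}$ \emph{basic}. We have $g_{12}g_{23}g_{31}=w_1uw_1^{-1}$ and $g_{12}g_{24}g_{41}=w_1vw_1^{-1}$. So every $g_{ab}$ is the product along a walk from $a$ to $b$ that consists of at most $3h^2$ basic edges. Fix such walks, using the reversed walk for $g_{ba}$.

Given $T$, assign each of its eigenvalues to a nearest number $1+a/r$. Let $P_a$ be the resulting spectral projections and $p_a$ their ranks. Consider families $C$ of contractions $C_{ab}=P_aC_{ab}P_b=C_{ba}'$ indexed by the basic edges, and put
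\[
\Gamma(C)=I+\frac1{2h}\sum_{a,b\le h,\ a\ne b}\big(\text{product of the contractions along the walk from $a$ to $b$}\big).
\]
Then $\|\Gamma(C)-I\|\le1/2$. Changing every contraction by at most $h^{-3}$ in norm changes $\Gamma(C)$ by at most $3/(2h)$. For each basic edge choose an $h^{-3}$-net of the contractions with at most $(3h^3)^{p_ap_b}$ elements. Let $\mathcal C$ be the set of the resulting matrices $\Gamma(C)$. It depends only on $T$, and it can be chosen measurably.

Suppose that the laws of some pairs $(\Sigma,T)$ tend to $\mu$. Then $P_a$ differs from a fixed Lagrange polynomial in $T$ by $o(1)$ in the norm $p^{-1/2}\|\cdot\|_F$. Hence $p_a/p\to1/r$. Moreover, every polynomial identity between $\sigma$ and the spectral projections of $\theta$ holds for $\Sigma$ and the $P_a$ up to $o(1)$ in this norm. In particular, the basic blocks $B_{ab}=2hP_a\Sigma P_b$ satisfy $B_{ab}'B_{ab}=P_b+o(1)$. Truncating their singular values at $1$ changes them by $o(1)$ and gives contractions $C$ with $\Gamma(C)=\Sigma+o(1)$.

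It follows that, for sufficiently small $\eta$, every pair in $\mathcal U_p(\mu,\eta)$ satisfies
\begin{equation}\label{net}
\min_{\Gamma\in\mathcal C}\frac1p\|\Gamma-\Sigma\|_F^2\le\frac4{h^2},\qquad\log|\mathcal C|\le(h+1)\frac{4p^2}{r^2}\log(3h^3).
\end{equation}

\smallskip\noindent\emph{Step 4. Least squares.}
Let $\widehat\Gamma$ and $\Gamma_0$ be the elements of $\mathcal C$ closest in the Frobenius norm to $S$ and to $\Sigma$, respectively. For a standard normal vector $g$ and a symmetric $M$ with $\|M\|\le1/4$, we have $\E\exp(g'Mg-\tr M)\le\exp(2\|M\|_F^2)$. Every difference $\Delta=\Gamma-\Gamma_0$ has norm at most $1$. With $\lambda=1/(16\kappa^2)$ we get
\[
\E e^{\lambda n\xi_\Gamma}\le1,\qquad\text{where }\ \xi_\Gamma=\tr[(S-\Sigma)\Delta]-\tfrac18\|\Delta\|_F^2 .
\]
Hence $\E\max_\Gamma\xi_\Gamma\le16\kappa^2n^{-1}\log|\mathcal C|$. For $\widehat\Delta=\widehat\Gamma-\Gamma_0$, the definition of $\widehat\Gamma$ gives
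\[
\|\widehat\Delta\|_F^2\le2\tr[(S-\Gamma_0)\widehat\Delta]\le2\max_\Gamma\xi_\Gamma+\tfrac34\|\widehat\Delta\|_F^2+2\|\Sigma-\Gamma_0\|_F^2 .
\]
Together with \eqref{net}, this shows that for small $\eta$
\[
\limsup_n\mathcal V_n(\mu,\eta,\infty)\le C_{\kappa,c}\Big(\frac1{h^2}+\frac{h\log h}{r^2}\Big).
\]
As $h\to\infty$, the right side is $o(1/r)$. Comparison with \eqref{Rlow} completes the proof.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Bai, Z.D., Silverstein, J.W. (2010). \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer.
\item Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. \emph{Sankhy\=a} 8, 1--14.
\item Bodnar, T., Derumigny, A., Parolya, N. (2026). Higher-order nonlinear shrinkage estimation of large-dimensional covariance and precision matrices. arXiv:2612.04254.
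\item Bodnar, T., Gupta, A.K., Parolya, N. (2014). On the strong convergence of the optimal linear shrinkage estimator for large dimensional covariance matrix. \emph{J. Multivariate Anal.} 132, 215--228. arXiv:1308.2608.
\item Bun, J., Bouchaud, J.-P., Potters, M. (2017). Cleaning large correlation matrices: tools from random matrix theory. \emph{Phys. Rep.} 666, 1--109.
\item Cai, T.T., Zhang, C.-H., Zhou, H.H. (2010). Optimal rates of convergence for covariance matrix estimation. \emph{Ann. Statist.} 38, 2118--2144.
\item Chen, C.-F., Garza-Vargas, J., Tropp, J.A., van Handel, R. (2024). A new approach to strong convergence. arXiv:2405.16026.
\item Chen, C.-F., Garza-Vargas, J., van Handel, R. (2024). A new approach to strong convergence II. The classical ensembles. arXiv:2412.00593.
\item Collins, B., Matsumoto, S. (2009). On some properties of orthogonal Weingarten functions. \emph{J. Math. Phys.} 50, 113516.
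\item Collins, B., \'Sniady, P. (2006). Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. \emph{Comm. Math. Phys.} 264, 773--795.
\item F\'evrier, M., Nica, A., Szpojankowski, K. (2024). Free denoising via overlap measures and c-freeness techniques. arXiv:2412.20792.
\item Fu, D., Jones, C., Sohn, Y., Wein, A.S. (2026). Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830.
\item Haff, L.R. (1980). Empirical Bayes estimation of the multivariate normal covariance matrix. \emph{Ann. Statist.} 8, 586--597.
\item Lancewicki, T., Aladjem, M. (2014). Multi-target shrinkage estimation for covariance matrices. \emph{IEEE Trans. Signal Process.} 62, 6380--6390.
\item Ledoit, O., P\'ech\'e, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. \emph{Probab. Theory Related Fields} 151, 233--264.
\item Ledoit, O., Wolf, M. (2004). A well-conditioned estimator for large-dimensional covariance matrices. \emph{J. Multivariate Anal.} 88, 365--411.
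\item Ledoit, O., Wolf, M. (2012). Nonlinear shrinkage estimation of large-dimensional covariance matrices. \emph{Ann. Statist.} 40, 1024--1060.
\item Li, Z. (2026). Almost sharp equivalence between approximate message passing and low-degree polynomials. arXiv:2609.06988.
\item Montanari, A., Wein, A.S. (2025). Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. \emph{Probab. Theory Related Fields} 191.
\item Nica, A. (1993). Asymptotically free families of random unitaries in symmetric groups. \emph{Pacific J. Math.} 157, 295--310.
\item Nica, A., Speicher, R. (2006). \emph{Lectures on the Combinatorics of Free Probability}. Cambridge University Press.
\item OpenAI (2026). A finite-entropy separation of microstates and nonmicrostates free entropy. Preprint, github.com/openai/math.
\item Procesi, C. (1976). The invariant theory of $n\times n$ matrices. \emph{Adv. Math.} 19, 306--381.
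\item Schramm, T., Wein, A.S. (2022). Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.} 50, 1833--1858.
\item Semerjian, G. (2024). Matrix denoising: Bayes-optimal estimators via low-degree polynomials. arXiv:2402.16719.
\item Speicher, R. (1998). Combinatorial theory of the free product with amalgamation and operator-valued free probability theory. \emph{Mem. Amer. Math. Soc.} 132, no.\ 627.
\item Voiculescu, D. (1998). The analogues of entropy and of Fisher's information measure in free probability theory V. Noncommutative Hilbert transforms. \emph{Invent. Math.} 132, 189--227.
\item Yin, Y.Q., Bai, Z.D., Krishnaiah, P.R. (1988). On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. \emph{Probab. Theory Related Fields} 78, 509--521.
\end{list}
}

\end{document}
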